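# Stable regularization at linear cost: a dichotomy for Fourier integral operators

Claude

*Autonomous unpublished manuscript*

**Abstract** — We ask which ill-posed problems can be solved with the optimal order of convergence by a stable algorithm of linear cost. The algorithms are arbitrary linear straight-line programs acting on $O(N)$ wavelet or pixel coefficients, and rounding errors are modelled as independent relative perturbations. We consider injective elliptic Fourier integral operators of negative order on a torus of dimension $d\ge2$, whose canonical transformation has a global generating function. Such an algorithm exists exactly for the pseudo-differential operators composed with a change of variables. For all other operators of the class, and for the planar Radon transform, the number $S$ of operations and the amplification $\kappa$ of rounding errors satisfy $S\kappa^2\ge cN(\ln N/\ln\ln N)^2$. If operands are rounded as well as results, the double logarithm disappears and the bound is attained. With no restriction on $\kappa$, these problems require at least $cN\ln\ln N$ mantissa bits in total.

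## 1. INTRODUCTION

Consider the equation

$$Af=g \tag{1.1}$$

for functions of $d$ variables, where the linear operator $A$ smooths by $\alpha>0$ derivatives. Suppose that $f$ lies in the unit ball of $H^\nu$ and that $g$ is known up to an $L^2$-error $\varepsilon$. The best possible reconstruction error is then of the order $\varepsilon^{\nu/(\nu+\alpha)}$. Projection methods reach it with the step width $h=\varepsilon^{1/(\nu+\alpha)}$, i.e., with $N=h^{-d}$ unknowns. Our subject is the amount of arithmetic which this requires.

A good method should converge with the optimal order, use $O(N)$ operations, and be insensitive to rounding. Dicken and Maaß [9] showed that the wavelet-vaguelette decomposition [10] meets the first demand under general hypotheses. They met the second for quasi-homogeneous convolution operators, relying on the decay of the vaguelettes. They left other operators open, among them the Radon transform, and reported that the recursive evaluation appeared to be unstable.

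We show that the three demands can be incompatible, and we decide when this happens for the elliptic Fourier integral operators of Definition 6.1. Let a linear algorithm with $S$ operations turn $O(N)$ local coefficients of the data into $O(N)$ local coefficients of a reconstruction of optimal order. Let $\kappa$ be the root mean square effect of independent rounding errors, relative to the effect of a data error. If the phase of $A$ is linear in the frequency, then $S=O(N)$ and $\kappa=O(1)$ can be achieved together. For every other phase, and for the planar Radon transform,

$$S\kappa^2\ \ge\ cN\Big(\frac{\ln N}{\ln\ln N}\Big)^2,\qquad S\kappa_*^2\ \ge\ cN\ln^2N. \tag{1.2}$$

Here $\kappa_*$ also accounts for rounded operands. The second bound is attained with $S=O(N\ln N)$ and $\kappa_*^2=O(\ln N)$. In this model, therefore, no linear reconstruction algorithm for tomography is faster in order than Fourier reconstruction and equally accurate. If the precision may vary from step to step, the same two cases are separated by the total number of mantissa bits, which is $O(N)$ in the first and at least $cN\ln\ln N$ in the second.

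Upper bounds have a long history. Pseudo-differential operators are compressible in wavelet bases [3, 8], and Fourier integral operators are compressible in wave packet frames [4, 7]. Algorithms of cost $N\ln N$ are known for the latter [5] and for tomography [17]. Our upper bounds adapt these ideas, together with level-dependent precision as in [21].

The lower bounds are the main contribution. Bounds of the order $N\ln N$ were known for unnormalized Fourier matrices and for point-line incidence matrices if all constants are bounded [6, 15], and for discrete forward Radon transforms if only additions are allowed [14]. Closest to our work is that of Ailon [1, 2], who introduced matrix entropy to show that a faster Fourier algorithm must pass through an ill-conditioned state. His algorithms work in place or with restricted extra memory. The bit cost $N\ln\ln N$ appears in the closing discussion of [2], where the extension beyond the in-place model is posed as a problem. We restrict neither memory nor constants, and we do not prescribe the matrix to be computed. Some reference to rounding is unavoidable in a bound of the order $N\ln N$, because the exact Fourier transform needs only $o(N\ln N)$ operations [18].

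Section 2 describes the model of computation. In Section 3 the entropy of a matrix is bounded in terms of any algorithm which computes it. Section 4 shows that optimal methods have large entropy whenever $A$ spreads out localized functions, and it extends (1.2) to a class of nonlinear methods. Fast methods are constructed in Section 5. The results are applied to Fourier integral operators and to the Radon transform in Section 6.

## 2. METHODS AND ALGORITHMS

All functions are defined on $\mathbf T^d=\mathbf R^d/\mathbf Z^d$. We write $\|\cdot\|$ for the $L^2$-norm and the spectral norm, $\|\cdot\|_s$ for the norm of $H^s$, and $|\cdot|$ for Euclidean length or distance on the torus. For matrices, $\langle M,Z\rangle=\sum M_{ij}Z_{ij}$, with associated norm $\|\cdot\|_F$. Up to the end of Section 4 a complex function is regarded as a pair of real functions.

Fix $\alpha,\nu>0$, a closed set $K\subset\mathbf T^d$, and a bounded operator $A:L^2(K)\to L^2(\mathbf T^d)$. Put

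$$\mathcal F=\{f\mid \operatorname{supp}f\subset K,\ \|f\|_\nu\le1\},\qquad h=2^{-J},\quad \varepsilon=h^{\nu+\alpha},\quad N=h^{-d}.$$

The following definitions contain a constant $C_0$. Lower bounds hold for every $C_0$, and existence statements hold for large $C_0$. The positive constants $c,C$ may depend on $A,\alpha,\nu,C_0$, but not on $h$ or on the algorithm. The step width $h$ is always assumed to be small enough.

**Definition 2.1.** An orthonormal system $\{e_j\}$ is called *local* if it has at most $C_0N$ members and

$$\#\{j\mid \|e_j\|_{L^1}\ge t\}\le C_0t^{-2}\qquad\text{for all }t>0.$$

Normalized pixels of width comparable to $h$ form a local system. So do the periodized Daubechies or Meyer wavelets up to the scale $J+\mathrm{const}$, since the $O(2^{md})$ wavelets on the scale $m$ have $L^1$-norm $O(2^{-md/2})$.

**Definition 2.2.** A *method* consists of local systems $e_1,\dots,e_n$ and $e'_1,\dots,e'_{n'}$ and a mapping $x\mapsto z$ from $\mathbf R^n$ to $\mathbf R^{n'}$. It reads $x_j=\langle g^\varepsilon,e_j\rangle$ and returns $f_h=Tg^\varepsilon=\sum z_ie'_i$. Data $g^\varepsilon$ are *admissible* for $f\in\mathcal F$ if $\|g^\varepsilon-Af\|\le\varepsilon$. The method is *optimal* if

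$$\|f-Tg^\varepsilon\|\le C_0h^\nu \tag{2.1}$$

for all $f\in\mathcal F$ and all admissible data.

A *linear algorithm* is a sequence of $S$ steps of the form $w=w'\pm w''$ or $w=\gamma w'$. Here $w',w''$ are inputs or earlier results, and $\gamma$ is any real constant. Every output is an input, the result of a step, or zero. A method evaluated in this way is called *linear*; it has the form $z=Mx$.

Each input or result $w$ equals $a_w\cdot x$ for some $a_w\in\mathbf R^n$. Let $b_w\in\mathbf R^{n'}$ be the change of the output caused by adding $1$ to $w$.

In the standard model of floating point arithmetic [11, Chapter 2] the result of every step is multiplied by $1+u\delta_w$, where $u$ is the working precision. We take the $\delta_w$ to be independent with mean zero and variance one. To first order the mean square error of the output is $u^2E(x)$, where

$$E(x)=\sum_{\text{steps }w}(a_w\cdot x)^2|b_w|^2.$$

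Such sums are the usual measure of roundoff noise in digital filters [16]. If the operands of additions and subtractions are perturbed too, as in arithmetic without a guard digit, $E$ has to be replaced by

$$E_*(x)=E(x)+\sum_{w=w'\pm w''}\big((a_{w'}\cdot x)^2+(a_{w''}\cdot x)^2\big)|b_w|^2.$$

**Definition 2.3.** The *amplification factors* of a linear method are

$$\kappa=h^\alpha\sup_{|x|=1}E(x)^{1/2},\qquad \kappa_*=h^\alpha\sup_{|x|=1}E_*(x)^{1/2}.$$

Clearly $\kappa\le\kappa_*$. The factor $h^\alpha$ discounts the ill-posedness. A data error may be magnified by $h^{-\alpha}$, so rounding does no more harm than a relative data error of size $\kappa u$.

**Definition 2.4.** Let each step be carried out in the standard model with its own precision $u=2^{-p_w}$, $p_w\ge1$. Suppose that the root mean square rounding error of the output is at most $C_0h^\nu$ for all admissible data. Then $\sum_wp_w$ is called a *bit cost* of the method.

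Exponents and addresses are not counted. The computed output has degree at most one in each $\delta_w$, and distinct monomials are uncorrelated. Hence its mean square error is at least

$$\sum_w4^{-p_w}(a_w\cdot x)^2|b_w|^2. \tag{2.2}$$

## 3. THE ENTROPY OF A LINEAR ALGORITHM

The rows $M_i$ of $M$ are the discrete test functionals of a linear method; in a wavelet-vaguelette method they are the vaguelettes. We measure their lack of localization by

$$H(M)=\sum_{i,j}M_{ij}^2\ln\frac{|M_i|}{|M_{ij}|}.$$

Define $\Omega:\mathbf R^n\to\mathbf R^n$ by $\Omega(a)_j=a_j\ln(|a|/|a_j|)$, with the value $0$ if $a_j=0$. If $\Omega$ is applied row by row, then $H(M)=\langle\Omega(M),M\rangle$. This mapping and its approximate additivity are due to Kalton and Peck [13].

**Lemma 3.1.** *For $a,a'\in\mathbf R^n$ and $\gamma\in\mathbf R$ we have $\Omega(\gamma a)=\gamma\Omega(a)$ and*

$$|\Omega(a)|\le(1+\ln n)|a|, \tag{3.1}$$

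$$|\Omega(a+a')-\Omega(a)-\Omega(a')|\le2(|a|+|a'|). \tag{3.2}$$

**Proof.** Homogeneity is evident. Let $|a|=1$. The coordinates with $|a_j|\ge1/n$ contribute a vector of length at most $\ln n$. The others contribute one of length at most $1$, because $t\ln(1/t)\le\sqrt t$. This gives (3.1).

Let $\phi(t)=t\ln|t|$. For $s,t\ge0$ we have $0\le\phi(s+t)-\phi(s)-\phi(t)\le(s+t)\ln2$. Since $\phi$ is odd, it follows for all real $s,t$ that

$$|\phi(s+t)-\phi(s)-\phi(t)|\le(|s|+|t|)\ln2.$$

With $r=|a|+|a'|$ write $\Omega(y)=-\big(r\phi(y_j/r)\big)_j+y\ln(|y|/r)$ for $y=a,\ a',\ a+a'$. The last term has length at most $r/e$. Thus the left-hand side of (3.2) is at most $(\ln2+3/e)r$. $\square$

The bound (3.2) involves the operands, which may be much larger than their sum. For the standard model we need a bound in terms of the sum alone. We obtain it by modifying $\Omega$ on a finite set, with the help of the following theorem of Schild, Rao, and Srivastava [20].

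*Let a connected graph with $k\ge2$ vertices have edge weights $c_e>0$. For an oriented edge $e=(a,a')$ put $(Gy)_e=\sqrt{c_e}\,(y(a)-y(a'))$, and let $\Pi$ be the orthogonal projection onto the range of $G$. Then the matrix $(|\Pi_{ee'}|)$ has norm at most $C\ln^2k$, with an absolute constant $C$.*

**Lemma 3.2.** *Let $P=-P\subset\mathbf R^n$ contain $0$ and have $k\ge3$ points. There is an odd mapping $\tilde\Omega:P\to\mathbf R^n$ such that*

$$|\tilde\Omega(a)-\tilde\Omega(a')-\Omega(a-a')|\le L|a-a'|,\qquad a,a'\in P, \tag{3.3}$$

*where $L=C\ln\ln k$ with an absolute constant $C$.*

**Proof.** We may disregard oddness, since the odd part of a solution of (3.3) is again a solution. Consider the complete graph on $P$. By the minimax theorem it suffices to bound

$$\inf_{\tilde\Omega}\sum_{e=(a,a')}\pi_e\,\frac{|\tilde\Omega(a)-\tilde\Omega(a')-\Omega(a-a')|^2}{|a-a'|^2}$$

for all probability vectors $\pi$. The infimum is concave and nonnegative in $\pi$, so we may assume that all $\pi_e$ are positive.

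Put $c_e=\pi_e/|a-a'|^2$ and $s_e=\sqrt{c_e}\,(a-a')$, and let $s$ be the matrix with the rows $s_e$. Then $\|s\|_F=1$, $\Pi s=s$, and the infimum equals $\|(I-\Pi)\Omega(s)\|_F^2$. We estimate this norm by the commutator argument of Rochberg and Weiss [19]. Let $\Lambda=C\ln^2k\ge2$ bound the norm of $(|\Pi_{ee'}|)$.

For $a\in\mathbf R^n$ and $z\in\mathbf C$ put $a^{[z]}_j=a_j(|a_j|/|a|)^z$, with the value $0$ if $a_j=0$. For $|\operatorname{Re}z|\le1$ Hölder's inequality gives $|a^{[-z]}\cdot a'^{[z]}|\le|a||a'|$. Given a real matrix $y$ with $\|y\|_F=1$, consider the entire function

$$F(z)=\sum_{e,e'}(I-\Pi)_{ee'}\;y_e^{[-z]}\cdot s_{e'}^{[z]}.$$

It is bounded by $1+\Lambda$ for $|\operatorname{Re}z|\le1$. On the imaginary axis it is bounded by $1$, because there $|a^{[z]}|=|a|$, and $I-\Pi$ is a contraction. The three lines theorem yields $|F(z)|\le(1+\Lambda)^{|\operatorname{Re}z|}$ in the strip. Cauchy's estimate on the circle of radius $1/\ln(1+\Lambda)$ now gives $|F'(0)|\le e\ln(1+\Lambda)$.

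Since $(I-\Pi)s=0$, we have $F'(0)=-\langle y,(I-\Pi)\Omega(s)\rangle$. Taking the supremum over $y$ completes the proof. $\square$

We arrive at the central inequality. Put $t_w=|a_w||b_w|$.

**Theorem 3.1.** *Let a linear algorithm with $S$ steps compute the $n'\times n$ matrix $M$. Then*

$$H(M)\le2\|M\|\sum_{w=w'\pm w''}(|a_{w'}|+|a_{w''}|)\,|b_w|. \tag{3.4}$$

*Moreover, for every set $W$ of $r\ge0$ steps, and with $L=C\ln\ln(2S+2n+1)$,*

$$H(M)\le2L\|M\|\sum_{\text{steps }w\notin W}t_w+\Big(L(n+n')+(1+\ln n)\sqrt{rn'}\Big)\|M\|^2. \tag{3.5}$$

**Proof.** Assign any vector $y_w\in\mathbf R^n$ to each input and each result. Define the defect of a step by $\Delta_w=y_w-(y_{w'}\pm y_{w''})$ or $\Delta_w=y_w-\gamma y_{w'}$, and put $\Delta_w=y_w$ for an input.

Run the algorithm coordinatewise on the zero input, adding $\Delta_w$ at every $w$. By induction the value at $w$ is $y_w$. By superposition, the matrix $Y$ whose rows are the vectors assigned to the outputs is

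$$Y=\sum_{\text{inputs and steps }w}b_w\Delta_w^{T}. \tag{3.6}$$

Take first $y_w=\Omega(a_w)$, so that $Y=\Omega(M)$. The defects of inputs and multiplications vanish. Since $\langle b\Delta^T,M\rangle\le\|M\||b||\Delta|$, the estimate (3.4) follows from (3.2).

Next apply Lemma 3.2 to the set consisting of $0$ and all $\pm a_w$, and take $y_w=\tilde\Omega(a_w)$. The case $a'=0$ of (3.3) reads $|\tilde\Omega(a)-\Omega(a)|\le L|a|$. Hence $|\Delta_w|\le L$ for inputs, and $|\Delta_w|\le2L|a_w|$ for multiplications. The latter bound also holds for $w=w'\pm w''$, because both $y_w$ and $y_{w'}\pm y_{w''}$ lie within $L|a_w|$ of $\Omega(a_w)$.

Let $\Pi_W$ project orthogonally onto the span of the $b_w$, $w\in W$, and put $M'=(I-\Pi_W)M$. Then

$$H(M)=\langle\Omega(M),\Pi_WM\rangle+\langle\Omega(M)-Y,M'\rangle+\langle Y,M'\rangle.$$

By (3.1) the first term is at most $(1+\ln n)\sqrt{n'}\|M\|\cdot\sqrt r\|M\|$. The second is at most $Ln'\|M\|^2$. In the third we insert (3.6). The steps in $W$ contribute nothing. Each input contributes at most $L\|M\|^2$, since its $b_w$ is a column of $M$. Each remaining step contributes at most $2L\|M\|t_w$. $\square$

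## 4. LOWER BOUNDS

A normalized bump of width $1/\lambda$ has height $\lambda^{d/2}$. If $A$ damps it by $\lambda^{-\alpha}$ and keeps it localized, the image has height about $\lambda^{d/2-\alpha}$. We consider operators for which many such images are flatter.

**Definition 4.1.** The operator $A$ is called *dispersive* if there is $\beta>0$ with the following property. For every large power of two $\lambda$ there are functions $\varphi_1,\dots,\varphi_q$ supported in $K$, with $c\lambda^d\le q\le C\lambda^d$ and $\|\varphi_k\|\ge c$, such that every $f=\sum y_k\varphi_k$, $y\in\mathbf R^q$, satisfies

$$\|f\|+\lambda^{-\nu}\|f\|_\nu+\lambda^\alpha\|Af\|\le C|y|, \tag{4.1}$$

and such that

$$\Big\|\sum_k|\varphi_k|\Big\|_{L^\infty}\le C\lambda^{d/2},\qquad\|A\varphi_k\|_{L^\infty}\le C\lambda^{d/2-\alpha-\beta}. \tag{4.2}$$

We use these functions for $\lambda=\eta/h$, where $\eta$ is a small fixed power of two. Given the local systems of a method, define

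$$Z_{ij}=\sum_k\langle\varphi_k,e'_i\rangle\langle A\varphi_k,e_j\rangle.$$

**Lemma 4.1.** *Let $A$ be dispersive, and fix $\eta$ and $c_1>0$. Every matrix $M$ with $\|M\|\le C_0h^{-\alpha}$ and $\langle M,Z\rangle\ge c_1N$ satisfies*

$$H(M)\ge c\,h^{-2\alpha}N\ln N. \tag{4.3}$$

**Proof.** From (4.1) we get $\|Z\|\le Ch^\alpha$, and from (4.2)

$$|Z_{ij}|\le Ch^{\alpha+\beta-d}\|e'_i\|_{L^1}\|e_j\|_{L^1}.$$

Call an index exceptional if its basis function has $L^1$-norm at least $h^{d/2-\beta/4}$. By locality there are $O(Nh^{\beta/2})$ exceptional rows and columns. Each of them contributes at most $\|M\|\|Z\|\le C$ to $\sum|M_{ij}Z_{ij}|$. Outside them we have $|Z_{ij}|\le Ch^{\alpha+\beta/2}$.

Put $\tau=h^{\beta/4}$, and call an entry large if $|M_{ij}|>\tau|M_i|$. The moduli of the large entries in row $i$ add up to at most $|M_i|/\tau$. Altogether the large entries contribute $O(Nh^{\beta/4})$ to $\langle M,Z\rangle$.

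The matrix $M''$ of the remaining entries therefore satisfies $\langle M'',Z\rangle\ge c_1N/2$. Since $\|Z\|_F\le C\sqrt Nh^\alpha$, we obtain $\|M''\|_F^2\ge ch^{-2\alpha}N$. Finally, $H(M)\ge\|M''\|_F^2\ln(1/\tau)$. $\square$

**Theorem 4.1.** *Let $A$ be dispersive. Then every optimal linear method satisfies*

$$S\kappa_*^2\ge cN\ln^2N,\qquad S\kappa^2\ge cN\Big(\frac{\ln N}{\ln\ln N}\Big)^2, \tag{4.4}$$

*and every bit cost of the method is at least $cN\ln\ln N$.*

**Proof.** Condition (2.1) with $f=0$ gives $\|M\|\le C_0h^{-\alpha}$. Applied to multiples of $\varphi_k$ with exact data, it gives

$$\|\varphi_k-TA\varphi_k\|\le C_0h^\nu\|\varphi_k\|_\nu\le C\eta^\nu.$$

For small $\eta$ it follows that $\langle M,Z\rangle=\sum_k\langle TA\varphi_k,\varphi_k\rangle\ge c_1N$. Hence (4.3) holds.

Summing $E_*$ and $E$ over the coordinate vectors of $\mathbf R^n$ we find

$$\sum_{w=w'\pm w''}(|a_{w'}|^2+|a_{w''}|^2)|b_w|^2\le n\kappa_*^2h^{-2\alpha},\qquad\sum_wt_w^2\le n\kappa^2h^{-2\alpha}.$$

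By (3.4) and the Cauchy–Schwarz inequality, $H(M)\le Ch^{-2\alpha}\kappa_*\sqrt{SN}$. This proves the first bound.

A row of $M$ which contributes to $H(M)$ is the result of a step $w$, and the corresponding entry of $b_w$ is $1$. Thus $\sum t_w^2\ge H(M)/(1+\ln n)$, which implies $\kappa\ge c$. Moreover, every bit cost is at least $S$. For the other two assertions we may therefore assume $S\le N^2$, so that $L\le C\ln\ln N$.

Choose $\delta>0$ so small that, for $r\le\lceil\delta N\rceil$, the term containing $\|M\|^2$ in (3.5) is at most half the right-hand side of (4.3). Then

$$\sum_{w\notin W}t_w\ge c\,h^{-\alpha}N\frac{\ln N}{\ln\ln N}\qquad\text{whenever }\#W\le\lceil\delta N\rceil. \tag{4.5}$$

For empty $W$ the left-hand side is at most $\sqrt{Sn}\,\kappa h^{-\alpha}$, which proves the second bound.

Finally, let $BN$ be a bit cost. By (4.5) there are more than $\lceil\delta N\rceil$ steps. Let $W$ consist of the $\lceil\delta N\rceil$ steps of highest precision, so that $p_w\le B/\delta$ outside $W$. The data $\varepsilon e_j$ are admissible for $f=0$. Summing (2.2) over them gives $\sum4^{-p_w}t_w^2\le CNh^{-2\alpha}$. Since $S\le BN$,

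$$\sum_{w\notin W}t_w\le C\,2^{B/\delta}\sqrt B\,Nh^{-\alpha}.$$

Comparison with (4.5) yields $B\ge c\ln\ln N$. $\square$

Adaptive methods are nonlinear. Let us admit additional steps $w=\Theta_w(w')$, where $\Theta_w$ is continuous and piecewise $C^1$ with finitely many break points. This covers soft thresholding, a fixed number of its iterations, and networks of rectified linear units. It does not cover hard thresholding. The *linearization* at $x$ is the linear algorithm in which each such step becomes a multiplication by the right derivative of $\Theta_w$ at its current argument. Denote its matrix by $M(x)$.

**Theorem 4.2.** *Let $A$ be dispersive. Consider an optimal method of this kind with $\|M(x)\|\le C_0h^{-\alpha}$ for all $x$. Then (4.4) holds, where $\kappa$ and $\kappa_*$ are the suprema of the amplification factors of its linearizations.*

**Proof.** It suffices to find one $x$ with $\langle M(x),Z\rangle\ge c_1N$, since the preceding proof then applies to that linearization.

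Let $y_1,\dots,y_q$ be independent with the density $\cos^2(\pi y/2)$ on $[-1,1]$. By (4.1), $f=t\sum y_k\varphi_k$ lies in $\mathcal F$ for $t=(C\lambda^\nu\sqrt q)^{-1}$. The vector field

$$U_k(y)=\langle TAf-f,\varphi_k\rangle$$

is Lipschitz on the cube, and $|U|\le Ch^\nu$ by (2.1) and (4.1). The gradient of a Lipschitz function vanishes almost everywhere on each level set, so the break points do not affect the chain rule. If $x$ denotes the coefficient vector of $Af$, then almost everywhere

$$\operatorname{div}U=t\Big(\langle M(x),Z\rangle-\sum_k\|\varphi_k\|^2\Big).$$

Integration by parts and $\mathsf E\tan^2(\pi y_k/2)=1$ give

$$|\mathsf E\operatorname{div}U|=\Big|\mathsf E\sum_k\pi\tan(\pi y_k/2)\,U_k\Big|\le C\sqrt q\,h^\nu.$$

Hence $\mathsf E\langle M(x),Z\rangle\ge q(c-C\eta^\nu)$, and this is at least $c_1N$ for a small fixed $\eta$. $\square$

Even without any geometric assumption, localization of the vaguelettes is necessary for a stable method of linear cost.

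**Proposition 4.1.** *Let $K=\mathbf T^d$, and let $A:H^s\to H^{s+\alpha}$ be an isomorphism for $-\alpha-1\le s\le\nu$. Suppose that there are optimal linear methods, reading and returning Meyer wavelet coefficients, with $S=O(N)$ and $\kappa_*=O(1)$. Then for every $\delta>0$ there is $k$ such that, on every scale $m$, the vaguelettes $(A^*)^{-1}\psi_\mu$ can be approximated by combinations of $k$ wavelets with root mean square error at most $\delta2^{\alpha m}$. The mean is taken over the wavelets $\psi_\mu$ of that scale.*

**Proof.** By (3.4), $H(M)\le Ch^{-2\alpha}N$. Let $Q_m$ project onto the scale $m$, let $P$ project onto the scales up to $m+i$, and take $J=m+j$. The case $s=-\alpha-1$ of the hypothesis gives the first of the following bounds, and (2.1) gives the second:

$$\|Q_mA^{-1}(I-P)\|\le C2^{\alpha m-i},\qquad\|(A^{-1}-T)P\|\le C2^{\alpha m+(\nu+\alpha)i-\nu j}.$$

Choose $i$ and then $j$ such that both are at most $\delta'2^{\alpha m}$. Deleting from each row of $M$ the entries of modulus at most $\tau$ times its length leaves at most $\tau^{-2}$ entries. The squared Frobenius norm of the deleted part is at most

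$$H(M)/\ln(1/\tau)\le C_j4^{\alpha m}2^{md}/\ln(1/\tau).$$

For small $\delta'$ and $\tau$, independent of $m$, the truncated rows of $Q_mTP$ are the required approximations. $\square$

## 5. FAST VAGUELETTE METHODS

From now on scalar products are complex. A complex operation amounts to a bounded number of real steps.

**Definition 5.1.** A *Fourier frame* is a Parseval frame of functions $\psi_\mu$, $\mu=(Q,x_\mu)$, with the Fourier coefficients

$$\hat\psi_\mu(\xi)=(\#G_Q)^{-1/2}\,\zeta_Q(\xi)\,e^{-2\pi ix_\mu\cdot\xi},\qquad x_\mu\in G_Q,$$

where $G_Q\subset\mathbf T^d$ is a product of dyadic grids. The windows $\zeta_Q$ are uniformly bounded and have bounded overlap. Each support contains boundedly many points of any aliasing class of $G_Q$. Every $Q$ has a scale $m\ge0$ with $1+|\xi|\asymp2^m$ on the support of $\zeta_Q$, and $O(2^{md})$ functions belong to the scale $m$.

The periodized Meyer wavelets are an example. We write $m,m'$ for the scales of $\mu,\mu'$. The support condition implies

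$$\sum_\mu4^{sm}|\langle g,\psi_\mu\rangle|^2\le C_s\|g\|_s^2,\qquad\|\psi_\mu\|_s\le C_s2^{sm}. \tag{5.1}$$

**Proposition 5.1.** *Assume that $A\mathcal F$ is bounded in $H^{\nu+\alpha}$. Let $\{\psi_\mu\}$ and $\{\psi'_{\mu'}\}$ be Fourier frames, and let the vaguelettes $v_\mu\in L^2$ satisfy $\langle Af,v_\mu\rangle=\langle f,\psi_\mu\rangle$ for $f\in\mathcal F$. Suppose that for every $R$*

$$|\langle\psi'_{\mu'},v_\mu\rangle|\le C_R\,2^{\alpha m}\rho(\mu,\mu')^{-R}. \tag{5.2}$$

*Here $\rho\ge2^{|m-m'|}$, and for some $D\ge1$ and all $t\ge1$ each row and each column of $\rho$ has at most $Ct^D$ entries not exceeding $t$.*

*Then there are optimal linear methods with $S=O(N\ln N)$ and $\kappa_*^2=O(\ln N)$. If both frames are the Meyer wavelet basis, there are optimal linear methods with $S=O(N)$, $\kappa_*=O(1)$, and bit cost $O(N)$.*

**Proof.** We have $\langle f,\psi_\mu\rangle=\sum_{\mu'}\langle\psi'_{\mu'},v_\mu\rangle\langle Af,\psi'_{\mu'}\rangle$. Retain the matrix entries with

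$$m\le J,\qquad\rho(\mu,\mu')\le\rho_m:=2^{(J-m)/(2D)}.$$

They satisfy $m'\le J$. A row on the scale $m$ keeps $O(2^{(J-m)/2})$ entries, so $O(N)$ entries remain. Let $M^{(m)}$ be the retained block on the scale $m$, and let $M^{(m)}_+$ be the matrix of the moduli of its entries. We apply these blocks to $x=(\langle g^\varepsilon,\psi'_{\mu'}\rangle)$ and use the results as coefficients of the $\psi_\mu$.

For $R>D$, the sum of $\rho^{-R}$ over the entries of a row or column with $\rho\ge t$ is $O(t^{D-R})$. Furthermore,

$$2^{\alpha m}2^{-(\nu+\alpha)m'}\le2^{-\nu m}\rho^{\nu+\alpha}.$$

By Schur's test and (5.1), the entries discarded on a scale $m\le J$ cause an error of at most

$$C2^{-\nu m}\rho_m^{D+\nu+\alpha-R}\le Ch^\nu2^{-(J-m)}$$

if $R$ is large. The scales $m>J$ contribute $O(h^\nu)$. Schur's test also gives $\|M^{(m)}_+\|\le C2^{\alpha m}$, so the data error contributes $O(h^{-\alpha}\varepsilon)=O(h^\nu)$. The method is therefore optimal. The same estimates show that

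$$|M^{(m)}_+x_+|\le C2^{-\nu m}+C2^{\alpha m}\varepsilon\le C2^{-\nu m} \tag{5.3}$$

for admissible data, where $x_+$ is the vector of the moduli of the entries of $x$.

Evaluate each row by pairwise summation. A term then collects at most $\ell_m=C(1+J-m)$ rounding factors, including those of operands. By Minkowski's inequality the root mean square error of the block is at most

$$C\big((1+u^2)^{\ell_m}-1\big)^{1/2}\,|M^{(m)}_+x_+|. \tag{5.4}$$

Letting $u\to0$ we obtain, for every $x$,

$$E_*(x)\le C\sum_{m\le J}\ell_m4^{\alpha m}|x|^2\le Ch^{-2\alpha}|x|^2.$$

Now use $p=\lceil(\nu+1)(J-m)\rceil+1$ bits on the scale $m$. By (5.3), the expression (5.4) is $O(\sqrt{\ell_m}\,2^{-(J-m)}h^\nu)$, and these errors add up to $O(h^\nu)$. The bit cost is at most $C\sum_m2^{md}2^{(J-m)/2}(1+J-m)=O(N)$. This proves the assertion for Meyer wavelets.

In general we read and return Meyer coefficients up to the scale $J+\mathrm{const}$, and convert them to and from frame coefficients by way of Fourier coefficients. A conversion consists of windowing, aliasing, and normalized fast Fourier transforms of total length $O(N)$. This makes $O(\ln N)$ stages of $O(N)$ steps. Each stage has boundedly many bounded entries in every row and column, and all but boundedly many stages are unitary.

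The norms of the mappings which precede and follow such a stage have a product $O(h^{-\alpha})$. Hence each stage adds $O(h^{-2\alpha}|x|^2)$ to $E_*(x)$, and $\kappa_*^2=O(\ln N)$. $\square$

## 6. EXAMPLES

We begin with a class which contains the elliptic convolution operators with smooth symbols, their variable coefficient analogues, and smoothed half-wave propagators.

**Definition 6.1.** Let $d\ge2$ and $K=\mathbf T^d$. By an *elliptic Fourier integral operator* we mean an injective operator

$$Af(y)=\sum_{\xi\in\mathbf Z^d}e^{2\pi i\Phi(y,\xi)}\sigma(y,\xi)\hat f(\xi) \tag{6.1}$$

with an elliptic symbol $\sigma\in S^{-\alpha}_{1,0}(\mathbf T^d\times\mathbf R^d)$. The phase $\Phi$ is real, smooth for $\xi\ne0$, and positively homogeneous of degree one in $\xi$, and $\Phi(y,\xi)-y\cdot\xi$ is periodic in $y$. We require that $\det\partial_y\partial_\xi\Phi\ne0$ and that

$$\chi:(\nabla_\xi\Phi,\xi)\longmapsto(y,\nabla_y\Phi)$$

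is a diffeomorphism of $\mathbf T^d\times(\mathbf R^d\setminus\{0\})$.

The mappings $y\mapsto\nabla_\xi\Phi(y,\xi)$ are local diffeomorphisms of the torus which are homotopic to the identity. Hence they are diffeomorphisms, and they are bi-Lipschitz uniformly in $\xi$. If $\Phi(y,\xi)=\vartheta(y)\cdot\xi$ is linear in $\xi$, then $A$ is a pseudo-differential operator followed by the change of variables $\vartheta$.

We need the following facts from the calculus of such operators [12, Sections 25.2 and 25.3]. The operator $A$ maps $H^s$ to $H^{s+\alpha}$ for all $s$. The operator $A^*A$ is elliptic pseudo-differential, and its inverse is pseudo-differential of the order $2\alpha$. The composition $V=A(A^*A)^{-1}$ has the form (6.1) with the same phase and a symbol in $S^\alpha_{1,0}$, and it maps $H^{s+\alpha}$ to $H^s$.

We also use a consequence of Poisson's summation formula. If $b$ is supported in a fixed ball and has bounded derivatives, then for $\ell\ge1$

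$$\Big|\sum_{\xi\in\mathbf Z^d}b(\xi/\ell)e^{2\pi i\xi\cdot z}\Big|\le C_R\,\ell^d(1+\ell|z|)^{-R},\qquad z\in\mathbf T^d. \tag{6.2}$$

**Proposition 6.1.** *An elliptic Fourier integral operator whose phase is not linear in $\xi$ is dispersive.*

**Proof.** Since $\mathbf R^d\setminus\{0\}$ is connected, there are $y_0$, $\xi_0\ne0$, and a direction $e$ in the $\xi$-space with $\partial_e^2\Phi(y_0,\xi_0)\ne0$. Choose balls $Y$ around $y_0$ and $\Xi$ around $\xi_0$ such that $|\partial_e^2\Phi|\ge c$ on $Y\times\Xi$. We take $\Xi$ of diameter less than one and at a positive distance from $0$.

The mapping $y\mapsto\nabla_\xi\Phi(y,\xi_0)$ is injective. After shrinking $\Xi$ we therefore find a ball $X$ around $\nabla_\xi\Phi(y_0,\xi_0)$ from which $\nabla_\xi\Phi(y,\xi)$ keeps a distance at least $c$ for $y\notin Y$, $\xi\in\Xi$. With $0\ne\zeta\in C_c^\infty(\Xi)$ put

$$\varphi_k(x)=\lambda^{-d/2}\sum_\xi\zeta(\xi/\lambda)e^{2\pi i\xi\cdot(x-x_k)},\qquad x_k\in X\cap\lambda^{-1}\mathbf Z^d.$$

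The frequencies which occur have length comparable to $\lambda$ and are distinct modulo $\lambda\mathbf Z^d$. The discrete Parseval identity and the continuity of $A$ from $H^{-\alpha}$ to $L^2$ give (4.1). Also $\|\varphi_k\|$ tends to $\|\zeta\|_{L^2(\mathbf R^d)}$, and (6.2) gives the first part of (4.2).

By Poisson's formula,

$$A\varphi_k(y)=\lambda^{d/2-\alpha}\sum_{z\in\mathbf Z^d}\int e^{2\pi i\lambda(\Phi(y,\xi)-(x_k+z)\cdot\xi)}\,\lambda^\alpha\sigma(y,\lambda\xi)\,\zeta(\xi)\,d\xi.$$

For $y\notin Y$ no phase is stationary, and integration by parts bounds the sum by $O(\lambda^{-1})$. For $y\in Y$ the same holds after removing boundedly many $z$. Each removed integral is $O(\lambda^{-1/2})$ by van der Corput's lemma on the lines parallel to $e$. Thus (4.2) holds with $\beta=1/2$. $\square$

**Proposition 6.2.** *Every elliptic Fourier integral operator satisfies the hypotheses of Proposition 5.1. If its phase is linear in $\xi$, both frames can be chosen as the Meyer wavelet basis.*

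**Proof.** We use one frame on both sides and put $v_\mu=V\psi_\mu$, so that $A^*v_\mu=\psi_\mu$. The Sobolev continuity of $V$ and (5.1) give, for every $R$,

$$|\langle\psi_{\mu'},v_\mu\rangle|\le C_R2^{\alpha m}2^{-R|m-m'|}.$$

For a suitable distance $\delta(\mu,\mu')$ we shall also prove

$$|\langle\psi_{\mu'},v_\mu\rangle|\le C_R2^{\alpha m}2^{C_R|m-m'|}(1+\delta(\mu,\mu'))^{-R}. \tag{6.3}$$

The geometric mean of these bounds, with a sufficiently large exponent in the first, is (5.2) for $\rho=2^{|m-m'|}(1+\delta)$.

Let first $\Phi=\vartheta(y)\cdot\xi$, and take Meyer wavelets. By (6.2),

$$|v_\mu(y)|\le C_R2^{\alpha m+md/2}(1+2^m|\vartheta(y)-x_\mu|)^{-R}.$$

Together with the decay of $\psi_{\mu'}$ this gives (6.3) for $\delta=2^m|\vartheta(x_{\mu'})-x_\mu|$. The counting condition holds because $\vartheta$ is bi-Lipschitz.

For a general phase we take wave packets. Let $\sum_m\zeta_m^2=1$ be a smooth dyadic partition of unity. Let $\zeta\in C_c^\infty((-1,1)^d)$ satisfy $\sum_{q\in\mathbf Z^d}\zeta(\cdot-q)^2=1$. With $\ell=2^{\lceil m/2\rceil}$, use the nonzero windows $\zeta_m(\xi)\zeta(\xi/\ell-q)$ and grids of mesh $1/(2\ell)$. No aliasing occurs, so this is a Fourier frame. Choose a nonzero lattice point $\xi_\mu$ within distance one of the support of the window, and put $(y_\mu,\eta_\mu)=\chi(x_\mu,\xi_\mu)$.

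Finitely many $\mu$ may be disregarded, since each $v_\mu$ is smooth. On the support of the window write

$$\Phi(y,\xi_\mu+\xi)=\Phi(y,\xi_\mu)+\xi\cdot\nabla_\xi\Phi(y,\xi_\mu)+r(y,\xi/\ell).$$

Because $\ell^2\asymp|\xi_\mu|$, the function $r$ and all its derivatives are uniformly bounded. By (6.2), $W=e^{-2\pi i\Phi(\cdot,\xi_\mu)}v_\mu$ satisfies, for every multi-index $\gamma$,

$$|\partial^\gamma W(y)|\le C_{\gamma,R}\,2^{\alpha m}\ell^{d/2+|\gamma|}(1+\ell|y-y_\mu|)^{-R}. \tag{6.4}$$

Now $|\nabla_y\Phi(y,\xi_\mu)-\eta_\mu|\le C\ell^2|y-y_\mu|$, and the higher $y$-derivatives are $O(\ell^2)$. Hence $e^{-2\pi i\tilde\eta\cdot y}v_\mu(y)$ also satisfies (6.4), where $\tilde\eta$ is a lattice point nearest to $\eta_\mu$. The function $e^{-2\pi i\xi_{\mu'}\cdot y}\psi_{\mu'}(y)$ obeys the analogous bounds on its own scale, around $x_{\mu'}$ and without the factor $2^{\alpha m}$. Integration by parts yields (6.3) with

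$$\delta=\ell|y_\mu-x_{\mu'}|+|\eta_\mu-\xi_{\mu'}|/\ell.$$

For fixed $\mu$ the number of $\mu'$ with $\rho\le t$ is evidently bounded by a polynomial in $t$. For fixed $\mu'$ put $(\bar x,\bar\xi)=\chi^{-1}(x_{\mu'},\xi_{\mu'})$. If $\rho\le t$, the directions of $\eta_\mu$ and $\xi_{\mu'}$ differ by $O(t/\ell)$. Since $\chi^{-1}$ is smooth and homogeneous,

$$|x_\mu-\bar x|\le Ct/\ell,\qquad|\xi_\mu-\bar\xi|\le Ct\ell.$$

This leaves $O(t^{2d})$ indices on each of $O(1+\ln t)$ scales. $\square$

Combining Propositions 5.1, 6.1, and 6.2 with Theorem 4.1 we obtain the main result.

**Theorem 6.1.** *Let $A$ be an elliptic Fourier integral operator in the sense of Definition 6.1, and let $\alpha,\nu>0$. In the model of Section 2 the following are equivalent as $h\to0$.*

1. *The phase is linear in $\xi$, i.e., $A$ is a pseudo-differential operator followed by a change of variables.*
2. *There are optimal linear methods with $S=O(N)$ and $\kappa=O(1)$.*
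3. *There are optimal linear methods of bit cost $O(N)$.*

*If these conditions fail, every optimal linear method obeys (4.4), and every bit cost is at least $cN\ln\ln N$. In that case the least number of steps among optimal linear methods with $\kappa_*^2=O(\ln N)$ is of the exact order $N\ln N$.*

For instance, the convolution operators with the symbols

$$(1+|\xi|^2)^{-\alpha/2}\qquad\text{and}\qquad e^{2\pi i|\xi|}(1+|\xi|^2)^{-\alpha/2}$$

have the same singular values and the same convergence rates. They lie on different sides of the dichotomy.

We turn to tomography. Let $d=2$, $\alpha=1/2$, $K=\{|x|\le1/8\}$, and $\omega_\theta=(\cos2\pi\theta,\sin2\pi\theta)$. The Radon transform

$$Af(\theta,s)=\int f(s\omega_\theta+t\omega_\theta^\perp)\,dt$$

of a function supported in $K\subset\mathbf R^2$ vanishes for $|s|>1/8$, and we regard it as a function on $\mathbf T^2$. It satisfies $\|Af\|\le C\|f\|_{-1/2}$ and $\|Af\|_{\nu+1/2}\le C\|f\|_\nu$, see [17, Section II.5].

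**Theorem 6.2.** *Let $A$ be the planar Radon transform, and let $\nu>0$. In the model of Section 2 every optimal linear method obeys (4.4), and every bit cost is at least $cN\ln\ln N$. The bounds (4.4) also hold for the nonlinear methods of Theorem 4.2. There are optimal linear methods with $S=O(N\ln N)$ and $\kappa_*^2=O(\ln N)$.*

**Proof.** Let $\varphi\ne0$ be a first partial derivative of a function in $C_c^\infty((0,1)^2)$. Consider those of the functions $\varphi_k(x)=\lambda\varphi(\lambda x-k)$, $k\in\mathbf Z^2$, which are supported in $K$. Their supports are disjoint. Hence

$$\Big\|\sum y_k\varphi_k\Big\|_s\le C_s\lambda^s|y|$$

for integers $s\ge-1$, and by interpolation for all $s\ge-1$. This gives (4.1). Moreover $\sum|\varphi_k|\le C\lambda$, and the line integrals of $\varphi_k$ are uniformly bounded. So $A$ is dispersive with $\beta=1/2$, and Theorems 4.1 and 4.2 apply.

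For the upper bound we verify the hypotheses of Proposition 5.1. The first frame is the trigonometric basis, where $\xi$ has the scale $m=\lfloor\log_2(1+|\xi|)\rfloor$. Let $\zeta\in C_c^\infty(\mathbf R^2)$ equal one on $K$, and let $\zeta_1\in C_c^\infty(-1/2,1/2)$ equal one for $|s|\le1/8$. By Plancherel's formula in polar coordinates and the projection slice theorem, $\hat f(\xi)=\langle Af,v_\xi\rangle$ with

$$v_\xi(\theta,s)=\pi\zeta_1(s)\int_{\mathbf R}|r|\,\hat\zeta(r\omega_\theta-\xi)\,e^{2\pi irs}\,dr.$$

The $k$-th Fourier coefficient of $v_\xi$ with respect to $s$ is

$$v_{\xi,k}(\theta)=\pi\int\hat\zeta_1(k-r)\,|r|\,\hat\zeta(r\omega_\theta-\xi)\,dr.$$

The rapid decay of $\hat\zeta$ and $\hat\zeta_1$ implies

$$|\partial_\theta^jv_{\xi,k}(\theta)|\le C_{j,R}(1+|k|)^{1+j}(1+|k\omega_\theta-\xi|)^{-R}. \tag{6.5}$$

Put $m_k=\lfloor\log_2(1+|k|)\rfloor$. The second frame consists of the products $\psi(\theta)e^{2\pi iks}$, where $\psi$ is a periodic Meyer scaling function on the scale $m'=m_k$ or a Meyer wavelet on a scale $m'\ge m_k$. This is an orthonormal Fourier frame.

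Let $\theta'$ be the grid point of $\psi$. If $\psi$ is a wavelet, we integrate by parts repeatedly. In both cases (6.5) and $|k\omega_\theta-k\omega_{\theta'}|\le C2^{m'}|\theta-\theta'|$ give

$$|\langle v_{\xi,k},\psi\rangle|\le C_R2^{m_k/2}\rho^{-R},\qquad\rho=2^{1+m'-m_k}(1+|k\omega_{\theta'}-\xi|).$$

Since $2^{|m-m_k|}\le2(1+|k\omega_{\theta'}-\xi|)$, we have $\rho\ge2^{|m-m'|}$, and (5.2) follows.

For a fixed function of the second frame, $\rho\le t$ leaves $O(t^2)$ frequencies $\xi$. For fixed $\xi$ it leaves $O(t)$ values of $k$, $O(1+\ln t)$ scales $m'$, and for each of these $O(t^2)$ grid points $\theta'$. $\square$

**Remark 6.1.** All but $O(N)$ steps of the methods in Proposition 5.1 belong to discrete Fourier transforms. With the algorithm of [18] the methods need only $O(N(\ln N)^{1-10^{-13}})$ operations in exact arithmetic. By (4.4), every such saving for a dispersive operator forces $\kappa_*^2/\ln N\to\infty$.

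**Remark 6.2.** Our bounds do not exclude an algorithm with $O(N)$ steps and $\kappa$ of the order $\ln N$, although its bit cost would be superlinear. They do not apply to algorithms which exploit the exactness of particular floating point operations. We do not know whether the double logarithm in (4.4) is needed, nor the exact order of the bit cost for dispersive operators.
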